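# Almost Sure Limit Set of the Extreme Eigenvalues in the Gaussian Spiked Population Model, below and at the Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nested real or complex Gaussian data matrices of size $N\times\lfloor\gamma^2N\rfloor$, $\gamma>1$. The population covariance has finitely many spikes in fixed coordinates, all in $[1-\gamma^{-1},1+\gamma^{-1}]$. For complex data, Shi proved that the smallest and the largest sample eigenvalue are asymptotically independent in distribution. We find exactly how far this product structure extends along a single growing sample. After a fractional logarithmic normalization, the pairs of extreme eigenvalues with $n\le N\le 2n$ converge almost surely, as a set, to an explicit quadrilateral. It is the diamond $|a|+|b|\le1$ when no spike is critical. Critical spikes at an edge double one semi-axis, whatever their multiplicity. We deduce sharp almost sure upper and lower bounds for the condition number, and the exact barrier $N^{-1/3+o(1)}$ for Shi's test statistic under the null hypothesis. The main step treats the Lanczos method as an algorithm of small revealment.

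## 1. Introduction

Suppose that variables and samples are added to one data set indefinitely. We study the joint behavior of the two extreme sample eigenvalues along this sequence, under the following assumptions.

- $(Z_{ij})_{i,j\ge1}$ are independent standard Gaussians in $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$), with $\mathbb E|Z_{ij}|^2=1$.
- $\gamma>1$ is fixed, $M=M_N=\lfloor\gamma^2N\rfloor$, and $Z^{(N)}$ is the upper left $N\times M$ corner of the array.
- $X_N=\Sigma^{1/2}Z^{(N)}$ with $\Sigma=\operatorname{diag}(\ell_1,\dots,\ell_r,1,\dots,1)$. The number $r\ge0$ and the spikes $\ell_j\in[1-\gamma^{-1},1+\gamma^{-1}]$ are fixed.

For $s=\pm$, let $k_s$ be the number of spikes equal to the critical value $1+s\gamma^{-1}$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $X_NX_N^*$, and put
$$
E_s=(\sqrt M+s\sqrt N)^2,\qquad \tau_s=E_s^{2/3}(MN)^{-1/6},\qquad x_N^s=s(\lambda_s-E_s)/\tau_s .
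$$
A positive value of $x_N^s$ means that the eigenvalue lies outside the Marčenko–Pastur support.

For complex data, Baik, Ben Arous and Péché [1] showed that $x_N^+$ converges to a generalized Tracy–Widom law $F_{k_+}$. Shi [17] proved the same for $x_N^-$ and showed that the limit law of the pair is $F_{k_-}\otimes F_{k_+}$. He applied this to the condition number and to a test that uses both edges. Bornemann [9] found the correlation of the two edges of the GUE, and Hachem, Hardy and Najim [11] proved asymptotic independence at regular edges for general complex covariances.

These results concern one size at a time. The almost sure theory began with Paquette and Zeitouni [14], who found the limit superior of the scaled largest eigenvalue of the GUE minor process. Baslingker, Basu, Bhattacharjee and Krishnapur [4] found the limit inferior. Bao, Cipolloni, Erdős, Henheik and Kolupaiev [2] extended this *law of fractional logarithm* to real and complex Wigner matrices, and Yang [19] obtained such a law for nested complex sample covariance matrices. We claim no novelty for the marginal law of the largest eigenvalue without critical spikes. To our knowledge, neither the joint limit set of the two edges nor the law at a critical spike has been determined before. The marginal laws do not give the behavior of the condition number.

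### 1.1 Main Results

Outward and inward deviations have different sizes, so we put them on a common scale.

**Definition 1.1.** Let $u_N=(u_N^-,u_N^+)$, where
$$
u_N^s=\begin{cases}2\beta\,(x_N^s)^{3/2}/\log N,&x_N^s\ge0,\\[2pt] -\beta\,|x_N^s|^3/(8\log N),&x_N^s<0.\end{cases}
$$

**Definition 1.2.** Put $\omega_s=1$ if $k_s=0$ and $\omega_s=2$ if $k_s\ge1$. Let $R_s(u)=u/\omega_s$ for $u\ge0$ and $R_s(u)=|u|$ for $u<0$. Define
$$
\mathcal D=\{(a,b):R_-(a)+R_+(b)\le1\}.
$$
A *box* $B$ is a product of two nonempty open intervals, possibly unbounded. We write $R(B)=\inf_{(a,b)\in B}\,[R_-(a)+R_+(b)]$.

Thus $\mathcal D$ has vertices $(\omega_-,0)$, $(0,\omega_+)$, $(-1,0)$ and $(0,-1)$.

**Theorem 1.1.** *Under the assumptions above, the set $\{u_N:n\le N\le2n\}$ converges almost surely to $\mathcal D$ in Hausdorff distance as $n\to\infty$. In particular, $\mathcal D$ is almost surely the set of limit points of $(u_N)$.*

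This follows from a count of the exceptional sizes.

**Theorem 1.2.** *Under the same assumptions, let $B$ be a box and $\mathcal N_n(B)=\#\{n\le N\le 2n:u_N\in B\}$. Almost surely:*

1. *if $R(B)<1$, then $\mathcal N_n(B)=n^{1-R(B)/3+o(1)}$;*
2. *if $R(B)>1$, then $\mathcal N_n(B)=0$ for all large $n$.*

**Remark 1.1.** Inside $\mathcal D$, the frequencies of deviations at the two edges multiply on the level of exponents. This is a pathwise form of Shi's independence. It stops at $\partial\mathcal D$, where the count drops from $n^{2/3+o(1)}$ to zero. Hence the joint limit set is strictly smaller than the product of the marginal ones. The cause is not dependence at a fixed size. A window $[n,2n]$ contains only $n^{1/3+o(1)}$ effectively independent trials.

**Remark 1.2.** Projecting $\mathcal D$ gives, almost surely,
$$
\limsup\frac{x_N^s}{(\log N)^{2/3}}=\Big(\frac{\omega_s}{2\beta}\Big)^{2/3},\qquad \liminf\frac{x_N^s}{(\log N)^{1/3}}=-\Big(\frac8\beta\Big)^{1/3}.
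$$
So the phase transition has an almost sure counterpart. Unlike the law $F_k$, it does not depend on the multiplicity $k\ge1$.

Section 2 contains applications. Section 3 reduces each edge to a small matrix. Sections 4–6 prove three estimates, which are combined in Section 7.

### 1.2 Sketch of the proof

First we show that $\mathbb P(u_N\in B)=N^{-R(B)/3+o(1)}$. We use the bidiagonal model [10] and a quantitative version of its convergence to the stochastic Airy operator [15, 7]; see [13] for a strong approximation in the Hermite case. The two edges are driven by the sum and the difference of two Gaussian sequences, and these are independent.

Next we show that sizes much more than $N^{2/3}$ apart give essentially different trials. About $N^{1/3}$ Lanczos steps compute both extreme eigenvalues, and they reveal only a fraction $N^{-2/3}$ of the data. We adapt the revealment inequality and the second moment argument of Schramm and Steif [16] to matrix-vector queries. This needs neither a determinantal structure nor Dyson Brownian motion.

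Finally, sizes much less than $N^{2/3}$ apart give almost the same eigenvalues. As in [2], this comes from a martingale, which we build from the resolvent.

## 2. Applications

### 2.1 Condition Numbers

Let $\operatorname{cond}(X_N)=(\lambda_+/\lambda_-)^{1/2}$ and
$$
\mathcal C_N=2\gamma^{1/3}N^{2/3}\log\Big(\operatorname{cond}(X_N)\,\frac{\sqrt M-\sqrt N}{\sqrt M+\sqrt N}\Big).
$$

**Corollary 2.1.** *Under the assumptions of Section 1, almost surely,*
$$
\limsup\frac{\mathcal C_N}{(\log N)^{2/3}}=(2\beta)^{-2/3}\Big(\frac{\omega_-^2}{(\gamma-1)^2}+\frac{\omega_+^2}{(\gamma+1)^2}\Big)^{1/3},
$$
$$
\liminf\frac{\mathcal C_N}{(\log N)^{1/3}}=-\Big(\frac8\beta\Big)^{1/3}\Big(\frac{2\gamma}{\gamma^2-1}\Big)^{2/3}.
$$

*Proof.* By Theorem 1.1, $x_N^s=O(\log N)$ almost surely. Expanding the logarithm gives $\mathcal C_N=\sum_s(\gamma+s)^{-2/3}x_N^s+o(1)$. Now maximize $\sum_s(u^s/(2\beta(\gamma+s)))^{2/3}$ over the positive quadrant of $\mathcal D$, and $\sum_s(\gamma+s)^{-2/3}(8|u^s|/\beta)^{1/3}$ over the negative quadrant. Hölder's inequality gives the two values, and both maxima are attained off the axes. ∎

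### 2.2 Hypothesis Testing

Let $F$ be the Tracy–Widom distribution function with parameter $\beta$. The test of $\Sigma=I$ in [17, Section 2.2] rejects for small values of
$$
T_N=(1-F(x_N^-))(1-F(x_N^+)).
$$

**Corollary 2.2.** *Under the assumptions of Section 1, almost surely,*
$$
\lim_{n\to\infty}\ \min_{n\le N\le2n}\frac{\log T_N}{\log n}=\begin{cases}-1/3,&k_-=k_+=0,\\-2/3,&\text{otherwise.}\end{cases}
$$

*Proof.* By (4.1) below, $-3\log T_N/\log N=\max(u_N^-,0)+\max(u_N^+,0)+o(1)$. The maximum of this function on $\mathcal D$ is $\max(\omega_-,\omega_+)$. ∎

Suppose the test is repeated at every size with threshold $N^{-\alpha}$. If $\alpha<1/3$, it rejects a true null hypothesis infinitely often. If $1/3<\alpha<2/3$, it rejects infinitely often exactly when some spike is critical.

## 3. Reduction to a Small Matrix

We write $C,c$ for positive constants. A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le N^\varepsilon\zeta$ w.o.p. for every $\varepsilon>0$. Such bounds are uniform in auxiliary indices. We often use that a centered quadratic form in a standard Gaussian vector is $O_\prec$ of the Hilbert–Schmidt norm of its matrix.

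Let $\rho$ be the measure of mass $N$ on $[E_-,E_+]$ with density $\sqrt{(E_+-x)(x-E_-)}/(2\pi x)$. Define $\bar\mu_i$ by $\rho([\bar\mu_i,\infty))=i$. We use eigenvalue rigidity [5, Theorem 2.10]: if $Z$ is a standard Gaussian $N\times M$ matrix and $M/N$ stays in a compact subset of $(1,\infty)$, the decreasing eigenvalues of $ZZ^*$ satisfy
$$
|\mu_i-\bar\mu_i|\prec N^{1/3}\min(i,N+1-i)^{-1/3}.\tag{3.1}
$$
The explicit formula for $m(z)=\int\rho(dx)/(z-x)$ gives
$$
m(E_s)=\frac{s\sqrt N}{\sqrt M+s\sqrt N},\qquad |m(z)-m(E_s)|\le C\sqrt{|z-E_s|/N}\quad(|z-E_s|\le cN).\tag{3.2}
$$

Split $Z^{(N)}$ into its first $r$ rows $Z_0$ and the remaining rows $Z'$. By interlacing, (3.1) also holds for $Z'Z'^*$. Moreover, the eigenvalue counting functions of $Z'Z'^*$ and $X_NX_N^*$ differ from that of $\rho$ by $O_\prec(1)$, uniformly on $\mathbb R$.

Put $A=Z'^*Z'$ and $\Sigma_0=\operatorname{diag}(\ell_1,\dots,\ell_r)$. The Schur complement of $z-Z'Z'^*$ in $z-X_NX_N^*$ is $z\Sigma_0^{1/2}\Xi(z)\Sigma_0^{1/2}$, where
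$$
\Xi(z)=\Sigma_0^{-1}-Z_0(z-A)^{-1}Z_0^*=\Sigma_0^{-1}-\sum_{i=1}^M\frac{g_ig_i^*}{z-\mu_i}.\tag{3.3}
$$
Here the $\mu_i$ are the eigenvalues of $A$. The $g_i$ are the images of its eigenvectors under $Z_0$, so they are independent standard Gaussian vectors in $\mathbb F^r$, independent of $Z'$.

### 3.1 The effective matrix

Fix $\kappa\in(0,1/100]$ and an integer $K\in[N^\kappa,2N^\kappa]$. For an edge $s$, number the nonzero eigenvalues of $A$ starting from that edge, list the zero eigenvalues last, and put $d_i=s(\mu_i-E_s)/\tau_s$.

Let $V_s$ be the span of the first $K$ eigenvectors. Let $Z_s$ consist of the $k_s$ rows of $Z_0$ that are critical for this edge, and let $\Gamma_s$ be the $k_s\times K$ matrix of $Z_s$ on these eigenvectors. Put $\theta_s=\tau_s\int\rho(dx)/|E_s-x|$, where the integral is over the interval of $\rho$-mass $K$ adjacent to $E_s$. Then $\theta_s\asymp K^{1/3}$. Define
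$$
H_s=\operatorname{diag}(d_1,\dots,d_K)+\theta_s^{-1}\Gamma_s^*\Gamma_s ,
$$
so that
$$
\lambda_{\max}(H_s)=\max_{v\in V_s,\ |v|=1}\Big\{\frac{s(|Z'v|^2-E_s)}{\tau_s}+\frac{|Z_sv|^2}{\theta_s}\Big\}.\tag{3.4}
$$
For $k_s=0$, the next lemma is a weak form of eigenvalue sticking [6].

**Lemma 3.1.** *We have $x_N^s\prec1$ and $x_N^s-\lambda_{\max}(H_s)\prec K^{-1/6}$.*

*Proof.* The case $r=0$ is (3.1), so let $r\ge1$. Let $0<\varepsilon<\kappa/10$, and write $z=E_s+s\tau_sy$ with $|y|\le2N^\varepsilon$. Interlacing gives $x_N^s\ge d_1$. For $y>d_1$, we have $x_N^s<y$ if and only if the matrix
$$
s\tau_s\Xi(z)=s\tau_s\Sigma_0^{-1}-\sum_{i=1}^M\frac{g_ig_i^*}{y-d_i}
$$
is positive definite.

Consider the terms with $i>K$, for which $|d_i|\ge ci^{2/3}$ w.o.p. Setting $y=0$ in them costs $O_\prec(N^\varepsilon K^{-1/3})$. Replacing $g_ig_i^*$ by $I$ costs $O_\prec(K^{-1/6})$. Replacing the sum over nonzero eigenvalues by an integral against $\rho$ costs $O_\prec(K^{-2/3})$. By (3.2),
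$$
m(E_s)+(M-N)/E_s=(1+s\gamma^{-1})^{-1}+O(1/N).
$$
Hence, uniformly in $y$,
$$
s\tau_s\Xi(z)=\Phi(y)+O_\prec(K^{-1/6}),\qquad \Phi(y)=\Theta-\sum_{i\le K}\frac{g_ig_i^*}{y-d_i},
$$
where $\Theta$ is diagonal with entries $\theta_s+s\tau_s(\ell_j^{-1}-(1+s\gamma^{-1})^{-1})$. The entries of the rows of $Z_s$ equal $\theta_s$. All other entries are at least $cN^{1/3}$.

Let $\Gamma=(g_1,\dots,g_K)$ and $y^\circ=\lambda_{\max}(\operatorname{diag}(d_i)_{i\le K}+\Gamma^*\Theta^{-1}\Gamma)$. Then $y^\circ<y$ if and only if $y>d_1$ and $\Phi(y)>0$. At $y=N^\varepsilon$, rigidity gives $\sum_{i\le K}(y-d_i)^{-1}\le\theta_s-c\sqrt y$, while the Gaussian fluctuation of $\Phi(y)$ is $O_\prec(1)$. Therefore $d_1\le y^\circ<N^\varepsilon$ w.o.p.

For $d_1<y\le2N^\varepsilon$, the first $\lfloor N^\varepsilon\rfloor$ terms alone give
$$
\Phi'(y)=\sum_{i\le K}\frac{g_ig_i^*}{(y-d_i)^2}\ge cN^{-2\varepsilon}I\quad\text{w.o.p.}
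$$
It follows that $|x_N^s-y^\circ|\le N^{3\varepsilon}K^{-1/6}$ w.o.p. Dropping the rows outside $Z_s$ changes $y^\circ$ by $O_\prec(KN^{-1/3})$ and leaves $\lambda_{\max}(H_s)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 3.2 Bidiagonalization

Start from a unit vector $p_1\in\mathbb F^{N-r}$ independent of $Z'$. The Golub–Kahan–Lanczos recursion produces orthonormal vectors $p_k$ and $q_k$ with
$$
Z'^*p_k=a_kq_k+b_{k-1}q_{k-1},\qquad Z'q_k=a_kp_k+b_kp_{k+1},\qquad b_0=0 .
$$
The variables $\sqrt\beta a_k\sim\chi_{\beta(M-k+1)}$ and $\sqrt\beta b_k\sim\chi_{\beta(N-r-k)}$ are independent [10]. In the basis $(p_k)$, the matrix $Z'Z'^*$ is a Jacobi matrix $J$ with
$$
\langle f,Jf\rangle=\sum_k(a_kf_k+b_kf_{k+1})^2 .
$$
Put $L=\lceil N^{1/3+\kappa}\rceil$.

**Lemma 3.2.** *W.o.p., every unit eigenvector $f$ of $J$ whose eigenvalue lies within $N^{1/3+3\kappa/4}$ of $E_-$ or $E_+$ satisfies $\sum_{k\ge2L}f_k^2\le e^{-N^\kappa}$. This remains true if $a_1$ is multiplied by a constant.*

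By (3.1), the lemma covers the $3N^\kappa$ outermost eigenvalues at each edge.

*Proof.* Let $\mu$ be the eigenvalue, near $E_s$. The compression $J_{>L}$ to indices $k>L$ has the spectrum of a white Wishart matrix with dimensions $(N-r-L,M-L+1)$. Both of its edges have moved inward by at least $cL$. So (3.1) gives $s(\mu-J_{>L})\ge cL$ w.o.p.

Let $w_k=\exp(\vartheta(\min(k,2L)-L)_+)-1$. The eigenvalue equation gives
$$
\langle wf,(J-\mu)wf\rangle=-\sum_ka_kb_k(w_{k+1}-w_k)^2f_kf_{k+1}.
$$
Since $a_kb_k\le CN$ w.o.p., we get $cL|wf|^2\le CN\vartheta^2(|wf|^2+1)$. Taking $\vartheta=c'\sqrt{L/N}$ with $c'$ small gives $|wf|\le1$. Finally, $w_k\ge\exp(c'N^{3\kappa/2})-1$ for $k\ge2L$. ∎

## 4. Joint Tails at a Single Size

**Proposition 4.1.** *For every box $B$, $\ \mathbb P(u_N\in B)=N^{-R(B)/3+o(1)}$.*

For a Brownian motion $W$ and compactly supported $f\in H^1[0,\infty)$, define
$$
Q_W(f)=\int_0^\infty(f'^2+tf^2)\,dt-\frac2{\sqrt\beta}\int_0^\infty f^2\,dW .
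$$
Let $\Lambda^{\rm D}$ be the infimum of $Q_W$ over $\|f\|_2=1$, $f(0)=0$. Let $\Lambda^{\rm N}$ be the infimum without the boundary condition. Ramírez, Rider and Virág [15, Theorems 1.1 and 1.3] showed that $-\Lambda^{\rm D}$ has the Tracy–Widom law for every $\beta>0$, and that as $y\to\infty$,
$$
\mathbb P(-\Lambda^{\rm D}>y)=e^{-(2\beta/3+o(1))y^{3/2}},\qquad \mathbb P(\Lambda^{\rm D}>y)=e^{-(\beta/24+o(1))y^3}.\tag{4.1}
$$
We also use the localization identity
$$
Q_W(f)=\sum_{i=1,2}\big[Q_W(\chi_if)-\|\chi_i'f\|_2^2\big],\qquad \chi_1^2+\chi_2^2=1.\tag{4.2}
$$

### 4.1 Coupling of the two edges

Take $K=\lceil N^\kappa\rceil$. For each $s$, set
$$
h=(E_s/(MN))^{1/3},\qquad \sigma=1+s\sqrt{N/M},\qquad T=h/\sigma+2Lh .
$$
Then $\tau_s=h^2\sqrt{MN}$ and $T\asymp N^\kappa$. Let $-D_s$ be the diagonal matrix of the $K$ lowest eigenvalues of $Q_W$ on $H_0^1[0,T]$. With an independent standard Gaussian $k\times K$ matrix $\Gamma$, put
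$$
\Psi^s_k=\lambda_{\max}(D_s+\theta_s^{-1}\Gamma^*\Gamma).
$$
The law of $\Psi_k^s$ does not depend on the spikes.

**Lemma 4.1.** *Each of the following couplings exists, with error at most $N^{-\kappa/7}$ w.o.p.*

1. *The pair $(x_N^-,x_N^+)$ with independent copies of $\Psi^-_{k_-}$ and $\Psi^+_{k_+}$.*
2. *$\Psi_0^s$ with $-\Lambda^{\rm D}$, and $\Psi_1^s$ with $-\Lambda^{\rm N}$.*

*Proof.* By Lemma 3.2 and the min-max principle, restricting $J$ to indices $k\le2L$ changes $d_1,\dots,d_K$ negligibly. Replace $f_k$ by $s^kf_k$ and expand the squares. The form $(hs/\tau_s)\langle f,(E_s-J)f\rangle$ becomes
$$
\frac1h\sum_k\frac{a_kb_k}{\sqrt{MN}}(f_{k+1}-f_k)^2+\frac\sigma hf_1^2+\sum_k(Y_k-Y_{k-1})f_k^2.\tag{4.3}
$$
Here $Y_0=0$ and
$$
Y_k-Y_{k-1}=\frac h{\tau_s}\big(sE_s-sa_k^2-sb_{k-1}^2-a_kb_k-a_{k-1}b_{k-1}\big),
$$
where in this last formula we read $a_0=\sqrt M$ and $b_0=\sqrt N$. The eigenvalues of (4.3) relative to the norm $h\sum f_k^2$ are the numbers $-d_i$, up to the negligible error.

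Quantile coupling gives independent standard normals $\xi_k,\zeta_k$ such that, for $k\le2L$,
$$
a_k=\sqrt{M-k}+\frac{\xi_k}{\sqrt{2\beta}}+O_\prec(N^{-1/2}),\qquad b_k=\sqrt{N-k}+\frac{\zeta_k}{\sqrt{2\beta}}+O_\prec(N^{-1/2}).
$$
Substituting and summing, we find
$$
Y_k=\frac{(kh)^2}2-\frac2{\sqrt\beta}\sqrt h\sum_{j\le k}\frac{s\xi_j+\zeta_j}{\sqrt2}+O_\prec(N^{-1/6}).
$$
The sequences $(\zeta_j+\xi_j)$ and $(\zeta_j-\xi_j)$ are independent. Hence there are independent Brownian motions $W_\pm$ with
$$
Y_k=\tfrac12(kh)^2-\tfrac2{\sqrt\beta}W_s(kh)+O_\prec(N^{-1/6}).
$$

Let $t_k=h/\sigma+(k-1)h$. For $\phi\in H_0^1[0,T]$, put $f_k=\phi(t_k)$. Up to a factor $1+O_\prec(N^{-1/2})$, the first two terms of (4.3) add up to at most $\|\phi'\|_2^2$, with equality if $\phi$ is linear between grid points. The third term equals $-\int Y(t)(\phi^2)'\,dt$, where $Y(t)=Y_k$ on $[t_k,t_{k+1})$ and $Y=0$ on $[0,t_1)$. It therefore differs from the potential part of $Q_{W_s}(\phi)$ by $O_\prec(N^{-1/6})\|\phi\|_{H^1}^2$. Also,
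$$
\Big|h\sum f_k^2-\|\phi\|_2^2\Big|\le Ch\|\phi\|_{H^1}^2 .
$$
Since $\sup_{[0,T]}W_s^2\prec N^\kappa$, w.o.p. we have $Q_{W_s}(\phi)\ge\frac12\|\phi'\|_2^2-N^{2\kappa}\|\phi\|_2^2$ for all $\phi$.

Apply min-max first to linear interpolations of the lowest discrete eigenvectors, using $|d_i|\le N^\kappa$ for $i\le K$. Then apply it to samples of the lowest continuous eigenfunctions. On both subspaces the last inequality gives $\|\phi\|_{H^1}^2\le CN^{2\kappa}\|\phi\|_2^2$. We obtain
$$
\|\operatorname{diag}(d_i)_{i\le K}-D_s\|\le N^{-1/10}\quad\text{w.o.p.},
$$
where $D_s$ is built from $W_s$. The matrices $\Gamma_\pm$ are independent of each other and of $Z'$. Part 1 now follows from Lemma 3.1.

For part 2, use (4.2) with $\chi_1$ supported in $[0,T]$ and $\chi_2$ supported in $[T/2,\infty)$. The Dirichlet ground state energy on $[T/2,\infty)$ has the law of $T/2+\Lambda^{\rm D}$, so by (4.1) it exceeds $T/4$ w.o.p. The one on $[0,T]$ is $O_\prec(1)$. So passing from $[0,T]$ to the half-line changes the energy by $O(T^{-2})$. This handles $\Psi_0^s$.

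For $\Psi_1^s$, consider the model with the single spike $\ell=1+s\gamma^{-1}$. Bidiagonalize all of $Z^{(N)}$ starting from the first coordinate vector, as in [7]. The spike multiplies $a_1$ by $\sqrt\ell$. Use $\sqrt\ell f_1$ as the new first coordinate. This changes the norm by $O(h)f_1^2$ and subtracts from (4.3) the quantity
$$
\frac h{\tau_s}sE_s(1-\ell^{-1})f_1^2=\Big(\frac\sigma h+O(N^{-2/3})\Big)f_1^2 .
$$
So the boundary term cancels. The same comparison, with $t_k=(k-1)h$ and no condition at $0$, couples $x_N^s$ with $-\Lambda^{\rm N}$. Combine this with the coupling from part 1, whose error is in fact $O_\prec(K^{-1/6})$. ∎

### 4.2 Tails at a critical spike

**Lemma 4.2.** *As $y\to\infty$,*
$$
\mathbb P(-\Lambda^{\rm N}>y)=e^{-(\beta/3+o(1))y^{3/2}},\qquad \mathbb P(\Lambda^{\rm N}>y)=e^{-(\beta/24+o(1))y^3}.
$$

*Proof.* By (4.2), $\Lambda^{\rm N}\ge\min(\Lambda',\Lambda'')-C$. Here $\Lambda'$ is the ground state energy on $[0,2]$ with $f(2)=0$, and $\Lambda''$ is the Dirichlet one on $[1,\infty)$, which has the law of $1+\Lambda^{\rm D}$. In particular, $\Lambda^{\rm N}$ is finite for every $\beta>0$.

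A linear drift of $W$ shifts $\Lambda'$ by a constant, so the Cameron–Martin theorem gives $\mathbb P(\Lambda'>y)\ge e^{-Cy^2}$. Both energies decrease when the increments of $W$ increase. Such functionals are positively associated, by the FKG inequality for Brownian motion [3]. Hence
$$
\mathbb P(\Lambda^{\rm N}>y)\ge e^{-Cy^2}\,\mathbb P(\Lambda^{\rm D}>y+C).
$$
With $\Lambda^{\rm N}\le\Lambda^{\rm D}$ and (4.1), this proves the second formula.

For the first formula, $-\Lambda^{\rm N}>y$ is equivalent to $S_y>1$, where
$$
S_y=\sup_f\frac{(2/\sqrt\beta)\int f^2\,dW}{\int(f'^2+(t+y)f^2)\,dt}.
$$
Finiteness of $\Lambda^{\rm N}$ for all $\beta$ shows that $S_y\to0$ in probability. Apply Sz.-Nagy's inequality $\int_{\mathbb R}f^4\le3^{-1/2}\|f\|_2^3\|f'\|_2$ [18] to the even extension of $f$. It gives
$$
\int_0^\infty f^4\le\tfrac38y^{-3/2}\Big(\int_0^\infty(f'^2+yf^2)\Big)^2 .
$$
So each Gaussian variable in the supremum has variance at most $\frac3{2\beta}y^{-3/2}$. Borell's concentration inequality [8] gives the upper bound. The function $f=\operatorname{sech}(\sqrt y\,t)$ attains this variance asymptotically and gives the lower bound. ∎

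### 4.3 Finishing the proof

We first show that, for fixed $u>0$,
$$
\mathbb P(u_N^s>u)=N^{-R_s(u)/3+o(1)},\qquad \mathbb P(u_N^s<-u)=N^{-u/3+o(1)}.\tag{4.4}
$$
A bounded shift of $x_N^s$ changes $u_N^s$ by $o(1)$ on bounded sets. For $k_s\le1$, (4.4) therefore follows from (4.1) and Lemmas 4.1 and 4.2. Let $k=k_s\ge2$ and drop the index $s$. Since $\Psi_k\ge\Psi_1\ge\Psi_0$, only two bounds remain.

*Outward upper bound.* We have
$$
\Psi_k=\max_{e\in\mathbb F^k,\ |e|=1}\lambda_{\max}(D+\theta^{-1}\Gamma^*ee^*\Gamma).
$$
Each term has the law of $\Psi_1$, and w.o.p. it is $K$-Lipschitz in $e$. A net of mesh $1/K$ gives $\mathbb P(\Psi_k>y)\le K^C\,\mathbb P(\Psi_1>y-1)$, up to a negligible term.

*Inward lower bound.* Condition on $D$, and suppose that $-K\le D<-y$. The first of these inequalities holds w.o.p. Put $P=(-y-D)^{-1}$ and $P'=(1-y-D)^{-1}$. Then $P'\le I$ and $P'\le\frac K{K+1}P$. For a standard Gaussian vector $g\in\mathbb F^K$, let
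$$
\pi(D)=\mathbb P(g^*Pg<\theta\mid D)=\mathbb P(\Psi_1<-y\mid D).
$$
Let $g^{(1)},\dots,g^{(k)}$ be the columns of $\Gamma^*$, and suppose that
$$
g^{(j)*}Pg^{(j)}<\theta,\qquad |g^{(i)*}P'g^{(j)}|\le\frac\theta{k(K+1)}\quad(i<j).
$$
Then $\Gamma P'\Gamma^*<\theta$ by Gershgorin's theorem, that is, $\Psi_k<1-y$.

Expose the columns one at a time. Since $|P'g^{(i)}|^2<\theta$, the off-diagonal conditions on $g^{(j)}$ follow from at most $2k$ symmetric slab conditions, each of probability at least $c/K$. A symmetric slab is positively correlated with every symmetric convex set under a centered Gaussian measure [12]. Hence $\mathbb P(\Psi_k<1-y\mid D)\ge K^{-C}\pi(D)^k$. For $y\asymp(\log N)^{1/3}$, Jensen's inequality now gives
$$
\mathbb P(\Psi_k<1-y)\ge K^{-C}\,\frac{\mathbb P(\Psi_1<-y)^k}{\mathbb P(\Psi_0<-y)^{k-1}}=K^{-C}e^{-(\beta/24+o(1))y^3}.
$$

Both bounds lose a factor $N^{C\kappa}$, with $C$ independent of $\kappa$. Since $x_N^s$ does not depend on $\kappa$, letting $\kappa\to0$ proves (4.4).

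The function $R_s$ is continuous and strictly increasing away from $0$. Subtracting tails therefore gives the exponent $\inf R_s/3$ for every open interval. Part 1 of Lemma 4.1, applied with slightly smaller and slightly larger boxes, proves Proposition 4.1. ∎

## 5. Decorrelation of Distant Sizes

**Proposition 5.1.** *Let $B'$ be a bounded box whose closure lies in a box $B$, and let $\kappa\in(0,1/100]$. There are functions $f_N=f_N(Z^{(N)})\in[0,1]$ such that:*

1. *$\mathbb Ef_N=N^{-R(B')/3+o(1)}$, and $\mathbb E[f_N;\,u_N\notin B]$ is negligible;*
2. *for every set of integers $\mathcal I\subset[n,2n]$,*
$$
\operatorname{Var}\Big(\sum_{N\in\mathcal I}f_N\Big)\le Cn^{2/3+\kappa}\sum_{N\in\mathcal I}\mathbb Ef_N .
$$

We regard $Z^{(N)}$ as a real Gaussian matrix with $\beta N$ rows. We write $f^{(d)}$ for the projection of $f$ on the $d$-th Wiener chaos. An element $g$ of this chaos corresponds isometrically to a symmetric tensor $\hat g\in(\mathbb R^{\beta N}\otimes\mathbb R^M)^{\otimes d}$.

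### 5.1 Revealment of the Lanczos method

Choose $p_1$ uniformly on the unit sphere, independently of $Z$. Run the recursion of Section 3.2, querying $Z'^*p_k$ and $Z^{(N)}q_k$ for $k\le2L$. Let $\mathcal T$ be the $\sigma$-field generated by $p_1$ and the answers.

**Lemma 5.1.** *There are $\mathcal T$-measurable variables $\hat x^\pm$ with $|\hat x^s-x_N^s|\le N^{-\kappa/7}$ w.o.p. They are unchanged if $Z^{(N)}$ is multiplied on the right by an orthogonal matrix.*

*Proof.* The compression $\hat J$ of $J$ to indices $k\le2L$ is $\mathcal T$-measurable. At the edge $s$, choose $K\in[N^\kappa,2N^\kappa]$ to maximize the gap between the $K$-th and $(K+1)$-th outermost eigenvalues of $\hat J$. By Lemma 3.2, these eigenvalues differ negligibly from those of $J$. By (3.1), the chosen gap is therefore at least $1$ w.o.p.

Let $\hat U$ be the span of the first $K$ eigenvectors of $\hat J$. By Lemma 3.2, the truncations of the first $K$ eigenvectors of $J$ solve the eigenvalue equation for $\hat J$ with negligible residual. Because of the gap, their span is at negligible distance from $\hat U$. The singular values of $Z'$ are of order $\sqrt N$, so $\hat V_s=Z'^*\hat U$ is at negligible distance from $V_s$.

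Define $\hat x^s$ by (3.4), with $\hat V_s$ in place of $V_s$. It is $\mathcal T$-measurable because $\hat V_s\subset\operatorname{span}(q_1,\dots,q_{2L})$. Lemma 3.1 holds for all the possible $K$ simultaneously, which gives the error bound. The whole construction commutes with right rotations. ∎

The algorithm reads the spiked rows only along $q_1,\dots,q_{2L}$. This keeps the revealment small even at a critical spike. The proof of the next lemma follows that of [16, Theorem 1.8].

**Lemma 5.2.** *Put $\delta=5L/N$. If $\varphi\in L^2$ is $\mathcal T$-measurable and $f=\mathbb E[\varphi\mid Z]$, then $\|f^{(d)}\|_2^2\le d\delta\,\mathbb E\varphi^2$ for all $d\ge1$ and all large $N$.*

*Proof.* Let $P_p$ and $P_q$ project on the spans of the queried vectors, where $p_k$ is regarded as a vector in $\mathbb F^N$. The unrevealed part of a matrix $Y$ is $\Pi Y=(I-P_p)Y(I-P_q)$. Each query is a linear measurement chosen from the earlier answers. By induction, given $\mathcal T$, the matrix $\Pi Z^{(N)}$ is standard Gaussian on the range of $\Pi$.

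Rotation invariance gives $\mathbb EP_p\le\frac{2L}{N-r}I$ and $\mathbb EP_q=\frac{2L}MI$. Hence $\mathbb E(I-\Pi)\le\delta I$.

Let $g=f^{(d)}$. Given $\mathcal T$, it is a polynomial in $\Pi Z^{(N)}$ whose $d$-th chaos has tensor $\Pi^{\otimes d}\hat g$. Thus
$$
\mathbb E[g^2\mid\mathcal T]\ge\mathbb E[g\mid\mathcal T]^2+\|\Pi^{\otimes d}\hat g\|^2 .
$$
The operator $I-\Pi^{\otimes d}$ is at most the sum of $I-\Pi$ over the $d$ slots. Taking expectations gives $\|\mathbb E[g\mid\mathcal T]\|_2^2\le d\delta\|g\|_2^2$. Finally,
$$
\|g\|_2^2=\mathbb E[\varphi g]\le\|\varphi\|_2\,\|\mathbb E[g\mid\mathcal T]\|_2 .\qquad∎
$$

### 5.2 Averaging out a column

**Lemma 5.3.** *Let $g$ belong to the $d$-th chaos, $d\ge1$, of a real Gaussian matrix with $M\ge2$ columns. Suppose that $g$ is invariant under right multiplication by $O(M)$, and let $g'$ be its average over the last column. Then*
$$
\|g'\|_2^2\le\Big(1-\frac d{2M+6d}\Big)\|g\|_2^2 .
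$$

*Proof.* Assume $\|g\|_2=1$. Let $\mathcal E_{ij}$ be the sum, over the $d$ slots, of the matrix unit $e_ie_j^{\mathsf T}$ acting on the column index. The commuting operators $n_i=\mathcal E_{ii}$ count the slots with column index $i$. Under the spectral measure of $\hat g$ they are exchangeable random variables with sum $d$, and $\|g'\|_2^2=\mathbb P(n_1=0)$.

Invariance under infinitesimal rotations gives $\mathcal E_{12}\hat g=\mathcal E_{21}\hat g$. Invariance under the rotation by $\pi/4$ then gives
$$
\mathbb E(n_1-n_2)^2=\|(\mathcal E_{12}+\mathcal E_{21})\hat g\|^2=4\langle\hat g,\mathcal E_{21}\mathcal E_{12}\hat g\rangle .
$$
The operator $\mathcal E_{21}\mathcal E_{12}-n_2$ is the sum of all exchanges of one index $1$ with one index $2$. On a joint eigenspace of $n_1$ and $n_2$, its norm is at most $n_1n_2$. Therefore
$$
\mathbb En_1^2\le2\mathbb En_1+3\mathbb En_1n_2\le\frac{2d}M+\frac{6d^2}{M^2}.
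$$
The claim follows from $\mathbb P(n_1\ge1)\ge(\mathbb En_1)^2/\mathbb En_1^2$. ∎

### 5.3 Finishing the proof

Define $\hat u$ from $\hat x^\pm$ as in Definition 1.1, and put $f_N=\mathbb P(\hat u\in B'\mid Z)$. Part 1 of Proposition 5.1 follows from Lemma 5.1 and Proposition 4.1.

The function $f_N$ is right invariant, and so are its chaos components. Averaging out a column preserves the chaos and leaves a function invariant under the smaller orthogonal group. So Lemma 5.3 can be iterated. For $n\le N\le N'\le2n$, averaging out the $M_{N'}-M_N\ge N'-N$ new columns gives
$$
\big|\mathbb Ef_N^{(d)}f_{N'}^{(d)}\big|\le e^{-c(N'-N)\min(d,n)/n}\,\|f_N^{(d)}\|_2\|f_{N'}^{(d)}\|_2 .
$$
Summing over $N$, $N'$ and $d$,
$$
\operatorname{Var}\Big(\sum_{N\in\mathcal I}f_N\Big)\le Cn\sum_{N\in\mathcal I}\sum_{d\ge1}\frac{\|f_N^{(d)}\|_2^2}{\min(d,n)} .
$$
For $d\le\delta^{-1/2}$, use Lemma 5.2 with $\varphi=\mathbf 1\{\hat u\in B'\}$. For larger $d$, use $\sum_d\|f_N^{(d)}\|_2^2\le\mathbb Ef_N$. The inner sum is then at most $2\sqrt\delta\,\mathbb Ef_N$. Since $\sqrt\delta\le Cn^{-1/3+\kappa/2}$, part 2 follows. ∎

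## 6. Continuity between Nearby Sizes

**Proposition 6.1.** *For every $\kappa\in(0,1/100]$ there is $c>0$ such that, w.o.p., $|x^s_{N'}-x_N^s|\le N^{-c}$ for both signs and all $N\le N'\le N+N^{2/3-\kappa}$.*

*Proof.* Fix $s$ and $N'$. Pass from $X_N$ to $X_{N'}$ through the intermediate sizes, adding one row or one column at a time. This takes $j_*\le CN^{2/3-\kappa}$ steps. Let $X^{(j)}$ be the matrix after $j$ steps, let $E^{(j)}$ be its edge, and put $\Delta_j=E^{(j+1)}-E^{(j)}=O(1)$.

Put $\varepsilon=\kappa/100$ and $\eta=N^{1/3-\varepsilon}$. For $|\operatorname{Re}w|\le N^{1/3+\varepsilon}$, define
$$
F_j(w)=\operatorname{tr}\big(E^{(j)}+w-X^{(j)}X^{(j)*}\big)^{-1}.
$$
Let $m$ be as in (3.2), for the current dimensions. The bound on the counting function gives
$$
F_j(w)-m(E^{(j)}+w)\prec1/\operatorname{Im}w.\tag{6.1}
$$

*Bounds on the resolvent.* Let $\operatorname{Im}w=\eta$, $z=E^{(j+1)}+w$ and $G=(z-X^{(j)}X^{(j)*})^{-1}$. By (6.1) and (3.2), w.o.p.
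$$
|\operatorname{tr}G-m(E^{(j)})|\le N^{-1/3+2\varepsilon},\qquad \|G\|_{\rm HS}^2=\frac{|\operatorname{Im}\operatorname{tr}G|}\eta\le N^{-2/3+3\varepsilon}.\tag{6.2}
$$
In (3.3), the $\lfloor N^\varepsilon\rfloor$ outermost eigenvalues alone give $\operatorname{Im}\Xi(z)\ge c\eta N^{-2/3-2\varepsilon}I$ w.o.p. The upper left $r\times r$ block of $G$ is $z^{-1}\Sigma_0^{-1/2}\Xi^{-1}\Sigma_0^{-1/2}$. Hence, for $i\le r$,
$$
|G_{ii}|\le CN^{-2/3+3\varepsilon},\qquad |(G^2)_{ii}|\le|\operatorname{Im}G_{ii}|/\eta\le CN^{-1+4\varepsilon}.\tag{6.3}
$$

*Adding a column.* The new column $\mathbf x$ is Gaussian with covariance $\Sigma$ and independent of $G$. We have
$$
F_{j+1}(w)=\operatorname{tr}G+\frac{\mathbf x^*G^2\mathbf x}{1-\mathbf x^*G\mathbf x},\qquad F_j(w)=\operatorname{tr}G+\Delta_j\operatorname{tr}G^2+O(N^{-1+4\varepsilon}).
$$
By (6.2) and (6.3), $\mathbf x^*G\mathbf x=m(E^{(j)})+O(N^{-1/3+3\varepsilon})$ w.o.p. By (3.2),
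$$
(1-m(E^{(j)}))^{-1}=\partial_ME_s=\Delta_j+O(1/N).
$$
Using (6.3) once more, w.o.p.
$$
F_{j+1}(w)-F_j(w)=\Delta_j\big(\mathbf x^*G^2\mathbf x-\operatorname{tr}\Sigma G^2\big)+O(N^{-1+7\varepsilon}).\tag{6.4}
$$

*Adding a row.* Use the resolvent of $X^{(j)*}X^{(j)}$ instead. The new vector is now standard Gaussian. The zero eigenvalues add $(M-N)/z$ to the trace and $O(1/N)$ to the trace of the square. Their number drops by one, which contributes $O(1/N)$. By (3.2),
$$
\big(1-m(E_s)-(M-N)/E_s\big)^{-1}=\partial_NE_s .
$$
So (6.4) holds again, with this resolvent and with $I$ in place of $\Sigma$.

*Summing the steps.* The main terms in (6.4) are martingale differences. Their conditional $L^p$ norms are at most $C_p\|G^2\|_{\rm HS}\le C_pN^{-2/3+3\varepsilon}$ when (6.2) holds. Stop at the first failure of (6.2) and apply Burkholder's inequality. This gives
$$
F_{j_*}(w)-F_0(w)\prec j_*^{1/2}N^{-2/3+3\varepsilon}+j_*N^{-1+7\varepsilon}.
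$$
By a union bound over a polynomially fine grid, w.o.p.
$$
|F_{j_*}(w)-F_0(w)|\le N^{-1/3}\quad\text{for all }w\text{ with }|\operatorname{Re}w|\le N^{1/3+\varepsilon},\ \operatorname{Im}w=\eta.\tag{6.5}
$$

*Locating the eigenvalue.* By Lemma 3.1, w.o.p. the offsets $s(\lambda_s-E_s)$ at both sizes are at most $N^{1/3+\varepsilon}$ in absolute value. Suppose that one exceeds the other by more than $\eta'=N^{1/3-\varepsilon/4}$. Choose $\operatorname{Re}w$ to be the value of $\lambda_s-E_s$ for the matrix with the larger offset. For that matrix, $|\operatorname{Im}F(w)|\ge1/\eta=N^{-1/3+\varepsilon}$.

For the other matrix, every eigenvalue is at distance more than $\eta'$ from the corresponding real point. By (6.1) and (3.2),
$$
|\operatorname{Im}F(w)|\le\frac{2\eta}{\eta'}\,|\operatorname{Im}F(\operatorname{Re}w+i\eta')|\le CN^{-3\varepsilon/4}N^{-1/3+\varepsilon/2}.
$$
This contradicts (6.5). So the offsets differ by at most $\eta'$. The two values of $\tau_s$ have ratio $1+O(N^{-1/3})$, and the proposition follows by a union bound over $N'$. ∎

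## 7. Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.2.* Let $n_j=\lceil(5/4)^j\rceil$, and let $\mathcal I_j$ be the set of integers in $[n_j,n_{j+1}]$. For large $n$, the window $[n,2n]$ contains one $\mathcal I_j$ and is covered by boundedly many of them. So it suffices to estimate $\mathcal M_j=\#\{N\in\mathcal I_j:u_N\in B\}$. Any failure probability $O(n_j^{-c})$ is summable, and the Borel–Cantelli lemma then applies. Write $n=n_j$.

Suppose that $R(B)<1$, and let $\varepsilon>0$ be small. Proposition 4.1 and Markov's inequality give
$$
\mathbb P(\mathcal M_j>n^{1-R(B)/3+\varepsilon})\le n^{-\varepsilon+o(1)} .
$$
For the lower bound, choose $B'$ as in Proposition 5.1 with $R(B')<\min(1,R(B)+\varepsilon)$. Then choose $\kappa<(1-R(B'))/3$. The sum $S=\sum_{N\in\mathcal I_j}f_N$ has mean $n^{1-R(B')/3+o(1)}$. By Chebyshev's inequality,
$$
\mathbb P(S<\tfrac12\mathbb ES)\le\frac{Cn^{2/3+\kappa}}{\mathbb ES}=n^{\kappa-(1-R(B'))/3+o(1)}.
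$$
The terms with $u_N\notin B$ contribute at most $1$ to $S$ w.o.p., so $\mathcal M_j\ge S-1$. Letting $\varepsilon\to0$ along a sequence proves part 1.

Suppose that $R(B)>1$. Move each finite endpoint of $B$ slightly outward to get a box $B''$ with $R(B'')>1$, and choose $\kappa<(R(B'')-1)/3$. Place $O(n^{1/3+\kappa})$ grid points in $\mathcal I_j$, starting at $n$, with spacing $\lfloor n^{2/3-\kappa}\rfloor$. By Proposition 6.1, w.o.p. a visit to $B$ forces a visit to $B''$ at the preceding grid point. Proposition 4.1 now gives
$$
\mathbb P(\mathcal M_j>0)\le n^{1/3+\kappa-R(B'')/3+o(1)},
$$
which proves part 2. ∎

*Proof of Theorem 1.1.* Fix $\varepsilon>0$. The set $\mathcal D$ is the closure of its interior. So it can be covered by finitely many boxes of diameter at most $\varepsilon$, each with $R(B)<1$. The complement of the open $\varepsilon$-neighborhood of $\mathcal D$ can be covered by finitely many boxes with $R(B)>1$: use four half-planes, and compactness for the rest. Apply Theorem 1.2 to all these boxes, and let $\varepsilon\to0$ along a sequence. ∎

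## 8. Conclusion

For nested Gaussian data with subcritical or critical spikes, the product law of [17] governs the exponents of joint deviations exactly up to the boundary of $\mathcal D$. Deviations that stay beyond this boundary occur only finitely often. This fixes the best possible almost sure constants for the condition number and the critical exponent for the repeated two-edge test.

We have not treated supercritical spikes, non-Gaussian entries, or the square case $\gamma=1$. Theorem 1.2 also leaves open the boxes with $R(B)=1$.
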